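# Johnson-Lindenstrauss Compression with Relaxed Forms of Dale's Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

Dale's principle gives all synapses of a neuron one sign. Allen-Zhu, Gelashvili, Micali and Shavit showed that this raises the dimension of Johnson-Lindenstrauss (JL) compression with failure probability $\delta$ from about $\log(1/\delta)$ to about $\log^2(1/\delta)$. We determine how much of this cost disappears when the sign of a synapse may depend on a few chemical traits of the sender and on the receptors of the receiver. For a sufficiently large input dimension and any fixed distortion, our bounds are tight up to constant factors and are attained by sparse matrices.

In this setting, sign-rank $r$ divides the overhead for single vectors by only about $r$. Subspaces of dimension $k$ behave very differently. Sign-rank two attains the unconstrained optimum exactly when $\log(1/\delta)=O(\log^2k)$, and sign-rank three exactly when $\log(1/\delta)=O(k^{1/3})$. For a fixed number $D\ge2$ of traits, with polynomial responses of a fixed degree at least $(D-1)/2$, the threshold is $k^{(D-1)/(2D-1)}$.

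## 1 Introduction

A convergent neural pathway can be modeled by a random $m\times d$ matrix $A$ whose $j$th column lists the synapses of the $j$th input neuron. Allen-Zhu, Gelashvili, Micali and Shavit [AGMS14] studied such matrices when they are *sign-consistent*, meaning that no column contains both signs. They showed that $O(\varepsilon^{-2}\log^2(1/\delta))$ rows suffice for the JL property, and that nearly as many are needed when $d$ is large.

Sign-consistency is an idealization. Many neurons release more than one transmitter [VBW14], and the effect of a transmitter depends on the receptors it meets. Still, a neuron described by a few chemical quantities cannot choose thousands of signs independently. We study the territory between one sign per column and arbitrary signs.

**Vectors and Subspaces.** A distribution over $m\times d$ matrices is a *$(k,\varepsilon,\delta)$-embedding* if, for every $k$-dimensional subspace $V\subseteq\mathbb R^d$, with probability at least $1-\delta$,
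$$\|Ax\|^2=(1\pm\varepsilon)\|x\|^2\qquad\text{for all }x\in V .$$
The case $k=1$ is the JL property. Throughout, $1\le k\le d$, $\varepsilon,\delta\in(0,1/4]$, logarithms are natural, and
$$L=\log(k/\delta),\qquad K=k+L .$$
With arbitrary signs and large $d$, the optimal dimension is $\Theta(\varepsilon^{-2}K)$ [NN14].

### 1.1 Two Related Relaxations

**Several Transmitters.** Let input neuron $j$ have a transmitter profile $\tau_j\in\mathbb R^r$, and let output neuron $a$ have a receptor profile $\rho_a\in\mathbb R^r$. The matrix $A$ has *sign-rank at most $r$* if the profiles can be chosen so that
$$A_{aj}\ne0\implies \langle\rho_a,\tau_j\rangle A_{aj}>0 .$$
Absent synapses impose no condition. A mixture of $r$ transmitters with additive effects gives sign-rank at most $r$. Conversely, sign-rank $r$ can be realized by non-negative amounts of $r+1$ transmitters.

**Non-Linear Responses.** More generally, give neuron $j$ a type $\sigma_j\in\{\pm1\}$ and $D$ real *traits* $\tau_j\in\mathbb R^D$. Give output neuron $a$ a *response polynomial* $f_a$ on $\mathbb R^D$ of degree at most $h$. We call $A$ *$(D,h)$-consistent* if these can be chosen so that
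$$A_{aj}\ne0\implies \sigma_jf_a(\tau_j)A_{aj}>0 .$$
For $D=0$ this is sign-consistency, up to negating rows. For $h=1$ it is sign-rank at most $D+1$: perturb each profile and divide it by its last coordinate.

### 1.2 Our Contributions

We ask the following question:

*How much of the cost of Dale's principle can a few chemical traits remove?*

The answer is governed by the *gain function*
$$g_0(R)=1,\qquad g_1(R)=(1+\log R)^2,\qquad g_D(R)=R^{1-1/D}\quad(D\ge2).$$
Set
$$g=g_D(K/L),\qquad B=2+L/g .$$
The constants in our two main results depend only on $D$ and $h$.

**Thm 1.** "A SPARSE CONSTRUCTION WITH $D$ TRAITS."

*For fixed integers $D\ge0$ and $h\ge\max\{1,(D-1)/2\}$, there is a $(k,\varepsilon,\delta)$-embedding supported on $(D,h)$-consistent matrices with*
$$m=O\Big(\varepsilon^{-2}K\cdot\frac{B}{\log B}\Big).$$
*Its columns are independent. Each has $O(\varepsilon^{-1}L/\log B)$ non-zero entries, all of one magnitude.*

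**Thm 2.** "OPTIMALITY AMONG ALL MATRICES WITH $D$ TRAITS."

*For fixed integers $D\ge0$ and $h\ge1$, and for $d\ge K^2/(\varepsilon^2\delta)$, every $(k,\varepsilon,\delta)$-embedding supported on $(D,h)$-consistent matrices has*
$$m=\Omega\Big(\varepsilon^{-2}K\Big(1+\frac{B}{\log(B/\varepsilon)}\Big)\Big).$$

Theorem 2 allows dense matrices, arbitrary magnitudes and dependent columns. The two bounds differ by a factor of $O(\log(1/\varepsilon))$ at most. For fixed $\varepsilon$ and $k\ge2$, under the hypotheses of both theorems, they determine exactly when the constraint is free.

| Model | $m=O(K)$ is possible if and only if |
|---|---|
| sign-consistent ($D=0$) | $k$ and $1/\delta$ are bounded |
| sign-rank 2 ($D=1$) | $\log(1/\delta)=O(\log^2k)$ |
| sign-rank 3 ($D=2$) | $\log(1/\delta)=O(k^{1/3})$ |
| sign-rank 4 ($D=3$) | $\log(1/\delta)=O(k^{2/5})$ |
| $D\ge2$ traits | $\log(1/\delta)=O(k^{(D-1)/(2D-1)})$ |

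For $D\ge2$, the optimal dimension is, up to a factor of $O(\log(L/\varepsilon))$,
$$\varepsilon^{-2}\big(k+k^{1/D}L^{2-1/D}+L^2\big).$$

**An Additional Result.** For single vectors, these theorems say that a constant number of traits saves only a constant factor, up to $O(\log(1/\varepsilon))$. We also treat growing sign-rank.

**Thm 3.** *For $k=1$ and every $r\ge1$, the bounds of Theorems 1 and 2 hold for matrices of sign-rank at most $r$, with $B=2+L/r$ and absolute constants. The lower bound again assumes $d\ge K^2/(\varepsilon^2\delta)$.*

Thus, for fixed $\varepsilon$ and large $d$, sign-rank $\Theta(\log(1/\delta))$ is necessary and sufficient for JL matrices of optimal dimension.

### 1.3 In Sum

For single vectors, the lower bound of [AGMS14] survives any constant number of transmitters. For subspaces at inverse-polynomial failure probability, one real trait per neuron removes the entire cost.

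Two gaps remain. One is the factor $\log(1/\varepsilon)$. The other concerns subspaces at sign-rank five or more, where Theorem 2 applies but our matching construction needs non-linear responses.

## 2 Related Mathematical Work

Jagadeesan [Jag19] and Skorski [Sko20] simplified the analysis of [AGMS14], and Jagadeesan added a dimension-sparsity tradeoff. These works concern $k=1$ and $D=0$. We include $D=0$ and $r=1$ as baselines. Our subject is $D\ge1$ and $r\ge2$, for which we know of no earlier results.

With unrestricted signs, Heidary [Hei26] recently proved that the block construction of Kane and Nelson [KN14] achieves $m=O(\varepsilon^{-2}K)$ with sparsity $O(\varepsilon^{-1}L)$. Theorem 1 achieves the same parameters with sign-rank two whenever $\log(1/\delta)=O(\log^2k)$.

Our moment estimates follow Heidary's method. It passes to independent entries, represents them by multiplication operators, and proves a bound that is additive in the dimension and the moment order. We need a version with unequal variances and non-zero conditional means, which we prove in full.

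We use the following lower bound of Nelson and Nguyễn.

**Fact 2.1** ([NN14]). *Every $(k,\varepsilon,\delta)$-embedding has $m=\Omega(\min\{d,\varepsilon^{-2}K\})$.*

The idea of sampling columns and testing groups of similar ones also comes from [NN14]. The plan of converting an $\ell_1$ lower bound on columns into a dimension lower bound comes from [AGMS14].

For $D\ge2$, the quantity $\sqrt{g_D(R)}$ is the order of the worst-case discrepancy of halfspaces on $R$ points in $\mathbb R^D$ [Ale90, Mat95]. We borrow chaining over Haussler's packings, finite differences and Fourier estimates from that subject (see [Mat99]). The case $D=1$ rests on Hilbert's inequality, as does the classical logarithmic bound for triangular truncation [KP70]. Hatami, Hosseini and Lovett [HHL20] showed that sign-rank three is compatible with polynomially small discrepancy, which suggested the polynomial gain for $D\ge2$.

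## 3 A Simple Illustration

This section gives intuition only. Take $k$ sign-consistent columns, each with $s$ entries of magnitude $s^{-1/2}$. After we flip them to be non-negative, their sum has squared norm at least $k^2s/m$. So an embedding needs $m=\Omega(ks)$, and $s$ must be roughly logarithmic.

Now place the outputs on a line. Let a neuron with trait $\tau$ excite outputs to the right of $\tau$ and inhibit those to the left. If its targets are uniformly random, little changes, because neurons with roughly equal traits agree on most signs.

Suppose instead that it connects to position $i$ with probability proportional to $1/|i-\tau|$. Most of its synapses then lie near its own threshold. Over $R$ positions, the overlap that can be aligned across many columns falls by a factor of about $\log^2R$.

This cannot be pushed indefinitely. With probability about $\delta$, roughly $L$ of the $k$ neurons have nearly the same trait and crowd into the same few outputs. The two effects balance at $R=K/L$.

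## 4 Proof Sketch of Theorem 1

We write $\lesssim$ for inequality up to a constant depending only on $D$ and $h$. Unmarked norms are Euclidean or operator norms. Let $[Y]_p=(\mathbb E\|Y\|^p)^{1/p}$ and $\ell=\lceil L\rceil$. The matrix $U\in\mathbb R^{d\times k}$ always has orthonormal columns, and its rows are $u_1^T,\dots,u_d^T$.

We deduce Theorem 1 from three lemmas, whose complete proofs are in Appendix A. The first contains the geometry.

**Lemma 4.1.** *Let $D,h$ be as in Theorem 1, and let $R\ge1$. There exist $N\lesssim R$, polynomials $f_1,\dots,f_N$ on $\mathbb R^D$ of degree at most $h$, and a random triple $(\sigma,\tau,\zeta)$ with the following properties. The vector $\zeta\in\mathbb R^N$ is symmetric and finitely valued, and $\|\zeta\|_1=1$. Almost surely, $\sigma f_i(\tau)\zeta_i>0$ whenever $\zeta_i\ne0$. Moreover,*
$$\mathbb E|\zeta_i|\lesssim\frac1N,\qquad \|\zeta\|^2\lesssim\frac1{g_D(R)},\qquad \|\mathbb E\zeta\zeta^T\|\lesssim\frac1{Ng_D(R)} .$$

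The second lemma separates the two effects described in Section 3.

**Lemma 4.2.** *Let $\zeta^1,\dots,\zeta^d$ be independent copies of a centered, finitely valued vector $\zeta$ with $\|\zeta\|\le\mu$ and $\|\mathbb E\zeta\zeta^T\|\le\lambda$. Then*
$$\Big[\sum_j\zeta^ju_j^T\Big]_{4\ell}^2\lesssim K\lambda+L\mu^2 .$$

**The Construction.** Divide $m=sq$ rows into $s$ *blocks* of size $q$. Also divide them into $N$ *classes* of equal size. A *template* is a symmetric, finitely valued random vector $z\in\mathbb R^m$ that is constant on each class and has $\ell_1$ norm one on each block.

For each column $j$, draw an independent copy $z^j$ of $z$. Independently in each block, choose one row $a$ with probability $|z^j_a|$, and set $A_{aj}=\operatorname{sign}(z^j_a)/\sqrt s$. All other entries are zero. Given the templates, the mean $M$ of $A$ has columns $z^j/\sqrt s$.

We say that the template has *gain* $g\ge1$ if

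- **(T1)** $N\lesssim K$, and for all $a$ we have $\mathbb E|z_a|\lesssim1/q$ and $|z_a|\lesssim K/(Lq)$;
- **(T2)** $[MU]_{4\ell}^2\lesssim K/(qg)$ for every $U$.

**Lemma 4.3.** *Suppose the template has gain $g$, and let $B=2+L/g$. The construction is a $(k,\varepsilon,\delta)$-embedding whenever*
$$s\ge\frac{CL}{\varepsilon\log B},\qquad q\ge\frac{CKB}{\varepsilon L},\tag{4.1}$$
*where $C$ depends only on the constants in (T1) and (T2).*

**Proof of Theorem 1.** Apply Lemma 4.1 with $R=K/L$. Take the smallest integer $s$ and the smallest multiple $q$ of $N$ that satisfy (4.1). Rounding costs only constant factors, because $N\lesssim K/L$ and $\log B\lesssim L$.

Give each block $q/N$ rows of each class, and set $z_a=(N/q)\zeta_i$ for $a$ in class $i$. Assigning the polynomial $f_i$ to these rows shows that $A$ is $(D,h)$-consistent. Condition (T1) is immediate. For (T2), Lemma 4.2 gives
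$$[MU]_{4\ell}^2=\frac Nq\Big[\sum_j\zeta^ju_j^T\Big]_{4\ell}^2\lesssim\frac Nq\Big(\frac K{Ng}+\frac Lg\Big)\lesssim\frac K{qg}.$$
Lemma 4.3 now applies, and $m=sq\lesssim\varepsilon^{-2}KB/\log B$. ∎

## 5 Proof of Theorem 2

**High-Level Plan.** We first show that a short label cannot predict a column of a good matrix well. We then apply this to two kinds of labels. Labeling columns by large entries shows that their $\ell_1$ norms are large. Labeling them by approximate sign patterns shows that their $\ell_1$ norms are small unless $m$ is large.

Let $c_0>0$ be a sufficiently small constant. If $\varepsilon<e^{-c_0L}$, then $B\le2+L\lesssim\log(1/\varepsilon)$, and Fact 2.1 proves the theorem. We therefore assume
$$\varepsilon\ge e^{-c_0L}.\tag{5.1}$$
Since $\varepsilon\le1/4$, taking $c_0$ small also makes $L$ larger than any prescribed constant.

### 5.1 Labels Cannot Predict Columns

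Call a tuple of vectors *good* if its Gram matrix is within $2\varepsilon$ of the identity in operator norm. Goodness is preserved by taking subtuples and by changing signs. Let
$$n=\max\{k,\lfloor\tfrac15\log(1/\delta)\rfloor\},\qquad\text{so that}\qquad K/12\le n\le K .$$

Any $n$ distinct columns are good with probability at least $1-\sqrt\delta$. This is immediate if $n=k$. Otherwise it follows from a union bound over a $1/4$-net of size $9^n$ in the unit sphere of $\mathbb R^n$.

Also, $n$ independent uniform indices contain a repetition with probability at most $n^2/(2d)\le\sqrt\delta/4$. By averaging, we can fix one matrix $A$ in the support for which $n$ independent uniform columns fail to be good with probability at most
$$\eta=\tfrac54\sqrt\delta\le\min\{5/8,\ 2ne^{-L/2}\}.$$
Replace every column of squared norm above $3/2$ by zero. This affects neither good tuples nor the sign constraints. Let $v$ be a uniform column of the resulting matrix.

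We will twice use the fact that $(1-\beta)^j\ge1-\eta$ implies $j\beta\le2\eta$. Splitting the sample into pairs shows that an independent pair $(v,v')$ fails to be good with probability at most $2\eta/\lfloor n/2\rfloor\le12e^{-L/2}\le\varepsilon^2$. Consequently,
$$\mathbb E\langle v,v'\rangle^2\le7\varepsilon^2,\qquad \mathbb E\|v\|\ge1/2.\tag{5.2}$$

**Lemma 5.1.** *Give each column an arbitrary sign $\sigma$ and one of $J\le Ke^{L/96}$ labels. Let $b_c=\mathbb E[\sigma v\,\mathbf 1\{\text{the label is }c\}]$. Then, with an absolute constant,*
$$\sum_c\|b_c\|\lesssim\varphi(J),\qquad\text{where}\quad \varphi(J)=\sqrt{\frac\varepsilon L\log\Big(1+\frac{JL}K\Big)} .$$

*Proof.* **In the first step**, we prove
$$\theta:=\sum_c\|b_c\|^2\lesssim\varepsilon/K.\tag{5.3}$$
Let $w=\sigma v\otimes e_c$, where $c$ is the label of $v$. Then $\|\mathbb Ew\|^2=\theta$. By (5.2), $\|\mathbb Eww^T\|_F^2=\mathbb E\langle w,w'\rangle^2\le7\varepsilon^2$. Hence $\mathbb E\langle w,\mathbb Ew\rangle^2\le3\varepsilon\theta$.

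For $n$ independent samples, let $Y=\sum_{i\ne j}\langle w_i,w_j\rangle$. Then $\mathbb EY=n(n-1)\theta$. Terms with disjoint index pairs are independent, so
$$\operatorname{Var}Y\le4n^3\,\mathbb E\langle w,\mathbb Ew\rangle^2+2n^2\,\mathbb E\langle w,w'\rangle^2\le12n^3\varepsilon\theta+14n^2\varepsilon^2 .$$
If the sampled columns are good, then applying goodness within each label gives $Y\le4\varepsilon n$. This event has probability at least $3/8$. Chebyshev's inequality therefore forces $n\theta\lesssim\varepsilon$, which is (5.3).

By Cauchy-Schwarz, any $j$ labels contribute $O(\sqrt{\varepsilon j/K})$ to $\sum_c\|b_c\|$. This proves the lemma when $J\le K/L$.

**In the second step**, suppose $J>K/L$, so that $\varphi(J)\gtrsim\sqrt{\varepsilon/L}$. For a label of probability $\alpha_c>0$, put
$$\mu_c=\frac{b_c}{\alpha_c},\qquad x_c=\log\Big(e+\frac L{K\alpha_c}\Big),\qquad t_c=\Big\lfloor\frac L{24x_c}\Big\rfloor .$$
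We divide the labels into three groups.

*Rare labels* have $t_c<2$. Each has $\alpha_c\le2Le^{-L/48}/K$. Together they contribute $O(Le^{-L/96})$, which is $O(\sqrt{\varepsilon/L})$ by (5.1).

*Unbiased labels* have $t_c\ge2$ and $\|\mu_c\|^2<8\varepsilon/(t_c-1)$. For these, $\|\mu_c\|^2\lesssim\varepsilon x_c/L$. Jensen's inequality gives $\sum_c\alpha_cx_c\le\log(e+JL/K)$. By Cauchy-Schwarz, they contribute $O(\varphi(J))$.

The remaining labels are *biased*. By the first step, it suffices to show that there are at most $K/L$ of them.

Fix a biased label $c$, write $t=t_c$, and draw $t$ independent columns conditioned on having this label. The sum $\sum_{i\ne j}\sigma_i\sigma_j\langle v_i,v_j\rangle$ has mean at least $8\varepsilon t$. It is always at most $3t^2/2$, and it is at most $4\varepsilon t$ on good tuples. So the tuple fails to be good with probability at least $\varepsilon/L$.

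Next, split the original sample into $t$ groups of size $\lfloor n/t\rfloor\ge K/L$, ignoring the remainder. Every group contains label $c$ with probability at least
$$\big(\tfrac12\min\{1,\alpha_cK/L\}\big)^t\ge e^{-2x_ct}\ge e^{-L/12}.$$
Thus the sampled columns with label $c$ fail to be good with probability at least $e^{-L/12}\varepsilon/L\ge e^{-L/4}$.

Let $n_c$ be the number of sampled columns with label $c$. Given these counts, the subtuples for different labels are independent. The one for $c$ is good with a probability $\pi_c(n_c)$ that is non-increasing in $n_c$. Multinomial counts are negatively associated [JP83], so $\mathbb E\prod_c\pi_c(n_c)\le\prod_c\mathbb E\pi_c(n_c)$.

If there are $j$ biased labels, we obtain $1-\eta\le(1-e^{-L/4})^j$. Hence $j\le2\eta e^{L/4}\le4Ke^{-L/4}\le K/L$. □

### 5.2 Columns Have Large $\ell_1$ Norm

**Lemma 5.2.** *Suppose $m\le Ke^{L/96}$, and let $\Lambda=\log(2+\varepsilon m/K)$. Then, with an absolute constant, $\mathbb E\|v\|_1\gtrsim\sqrt{L/(\varepsilon\Lambda)}$.*

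*Proof.* Let $v^*_t$ be the $t$th largest absolute entry of $v$, with $v_t^*=0$ for $t>m$. For $t\le m$, sample $J=\lceil m/t\rceil$ rows independently and uniformly. Label each column by a sampled row on which its absolute value is largest, and give it the sign of that entry.

Lemma 5.1 bounds the mean of this largest absolute value by $O(\varphi(J))$. For each column, the sample meets its top $t$ positions with probability at least $1-1/e$. Therefore $\mathbb Ev^*_t\lesssim\varphi(2m/t)$.

If $t=yL/(\varepsilon\Lambda)$ with $y\le1$, this gives
$$t(\mathbb Ev_t^*)^2\lesssim\frac y\Lambda\log\Big(1+\frac{2\Lambda e^\Lambda}y\Big)\lesssim y\big(1+\log(1/y)\big)\lesssim\sqrt y .$$
Let $T\ge1$ be the smallest power of two with $T\ge cL/(\varepsilon\Lambda)$, where $c$ is a small constant. Grouping the entries by rank gives
$$\|v\|\le\sum_{t=1,2,4,\dots;\ t<T}\sqrt t\,v_t^*+\frac{\|v\|_1}{\sqrt T}.$$
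The sum has mean $O(c^{1/4})$, which is at most $1/4$ for small $c$. By (5.2), $\mathbb E\|v\|_1\ge\sqrt T/4$. □

### 5.3 Few Traits Force Small $\ell_1$ Norm

We now use the sign constraint. By adding tiny constants to the response polynomials, we may assume that every $f_a(\tau_j)$ is non-zero. Each column has a *pattern* $\chi=(\operatorname{sign}f_a(\tau))_{a\in[m]}$, and
$$\|v\|_1=\langle\sigma v,\chi\rangle .$$

**Fact 5.3.** *For each $i\ge0$ there is a set $F_i$ of at most $C_{D,h}2^{iD}$ patterns such that every column's pattern is within Hamming distance $2^{-i}m$ of $F_i$. One can take $|F_0|=1$.*

*Proof.* For $D=0$ there is only one pattern. For $D=1$, sort the columns by trait. At most $hm$ coordinate changes occur along this order, so a greedy choice uses at most $1+h2^i$ patterns.

For $D\ge2$, Warren's theorem [War68] says that any $j$ of the polynomials take $O(j^D)$ strict sign patterns. Under this condition, Haussler's packing lemma ([Hau95]; see [Mat99, Chapter 5]) bounds every family of patterns with pairwise distances above $\gamma m$ by $O(\gamma^{-D})$. Take a maximal such family with $\gamma=2^{-i}$. □

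Fix $I\ge0$. Let $\chi_I$ be a nearest point to $\chi$ in $F_I$, and recursively let $\chi_{i-1}$ be a nearest point to $\chi_i$ in $F_{i-1}$. Break ties by a fixed rule, and put $\chi_{-1}=0$.

The difference $\chi_i-\chi_{i-1}$ is determined by $\chi_i$ and has norm $O(\sqrt{2^{-i}m})$. We apply Lemma 5.1 with label $\chi_i$ to each difference, and Cauchy-Schwarz to the remainder $\chi-\chi_I$. Provided that $|F_i|\le Ke^{L/96}$ for $i\le I$, this yields
$$\mathbb E\|v\|_1\lesssim\sqrt m\Big(\sum_{i=0}^I2^{-i/2}\varphi(|F_i|)+2^{-I/2}\Big).\tag{5.4}$$

**Lemma 5.4.** $\mathbb E\|v\|_1\lesssim\sqrt{\varepsilon mg/K}$.

*Proof.* For $D=0$, apply Lemma 5.1 with one label. For $D\ge1$, let $R=K/L$, and take the largest $I$ with $C_{D,h}2^{ID}\le Ke^{L/96}$. By (5.1) and $g\ge R^{1-1/D}$,
$$2^{-I}\lesssim R^{-1/D}e^{-L/(96D)}\lesssim R^{-1/D}\varepsilon/L\le\varepsilon g/K .$$

In the sum in (5.4), a term with $2^{iD}\le R$ is $O(\sqrt{\varepsilon/K}\,2^{i(D-1)/2})$. These terms add up to $O(\sqrt{\varepsilon g/K})$, both for $D=1$ and for $D\ge2$. The remaining terms add up to at most a constant times
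$$\sqrt{\varepsilon/L}\;R^{-1/(2D)}\sum_{j\ge0}2^{-j/2}\sqrt{1+j}\ \lesssim\ \sqrt{\varepsilon g/K}.\qquad\square$$

**Proof of Theorem 2.** We may assume $m\le\varepsilon^{-2}KB$. Then $m\le Ke^{L/96}$ by (5.1), and $\Lambda\lesssim\log(B/\varepsilon)$. Lemmas 5.2 and 5.4 give
$$m\gtrsim\varepsilon^{-2}K\cdot\frac{L/g}{\log(B/\varepsilon)} .$$
Combining this with Fact 2.1 proves the theorem. ∎

## 6 Bounds for JL Matrices of Growing Sign-Rank

We now prove Theorem 3. Here $k=1$, so $K=\Theta(L)$, and all constants are absolute.

**Upper Bound.** We may assume $r\le\lceil L\rceil$, since $B\in[2,3]$ for all $r\ge L$. Then $r\lesssim L/\log B$. We can therefore satisfy (4.1) with $s$ a multiple of $r$, at a constant-factor cost.

Use $r$ classes, each a union of $s/r$ blocks. Draw $\xi$ uniformly from $\{\pm1\}^r$, and set $z_a=\xi_i/q$ on class $i$. The profiles $\rho_a=e_i$ and $\tau_j=\xi^j$ show that the sign-rank is at most $r$. Condition (T1) is immediate.

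For (T2), we have $\|MU\|^2=\|y\|^2/(qr)$, where $y=\sum_ju_j\xi^j$. The $r$ coordinates of $y$ are independent Rademacher sums of variance one, so $\mathbb Ee^{\|y\|^2/4}\le2^{r/2}$. Hence $[y]_{4\ell}^2\lesssim r+L\lesssim K$. The template has gain $r$, and Lemma 4.3 applies.

**Lower Bound.** Let $C_0$ be a large constant. If $L/r\le C_0\log(1/\varepsilon)$, then Fact 2.1 suffices. Otherwise (5.1) holds, and we follow Section 5.

After a small perturbation of the profiles, the patterns are $\chi=(\operatorname{sign}\langle\rho_a,\tau\rangle)_a$, with $\sigma=1$. They have VC dimension at most $r$. By [Hau95], a family of VC dimension at most $r$ with pairwise distances above $\gamma m$ has at most $e(r+1)(2e/\gamma)^r$ members. We may thus take $|F_i|\le2^{(i+5)r}$.

Use (5.4) with $I=\lfloor L/(96r)\rfloor-5$. We have $\varphi(|F_i|)^2\lesssim\varepsilon r(i+5)/L$. For large $C_0$ we also have $I\ge0$ and $2^{-I}\lesssim\varepsilon r/L$. It follows that $\mathbb E\|v\|_1\lesssim\sqrt{\varepsilon mr/K}$. This is Lemma 5.4 with $g=r$, and the proof ends as for Theorem 2. ∎

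# Appendix

## A Proof of Theorem 1: The Three Lemmas

### A.1 Proof of Lemma 4.1

Let $\sigma$ be a uniform sign, independent of $\tau$. For $D=0$, take $N=1$, $f_1=1$ and $\zeta=\sigma$. For $D\ge1$, let $n=\lceil R^{1/D}\rceil$.

**One trait.** Let $N=3n$, $f_i(\tau)=i-\tau$, and $H=\sum_{j=1}^n1/j\gtrsim1+\log R$. Draw $\tau$ uniformly from $\{n+1,\dots,2n\}$, and set
$$\zeta_i=\frac{\sigma}{2H(i-\tau)}\quad\text{if }1\le|i-\tau|\le n,\qquad \zeta_i=0\quad\text{otherwise}.$$
Then $\|\zeta\|_1=1$, $\mathbb E|\zeta_i|\le1/n$ and $\|\zeta\|^2\lesssim H^{-2}$.

The sums $\sum_{j\le n}\sin(j\xi)/j$ are bounded uniformly in $n$ and $\xi$. So convolution with $(1/j)_{1\le|j|\le n}$ has norm $O(1)$ on $\ell_2(\mathbb Z)$. Averaging over $\tau$ gives $\mathbb E\langle\zeta,x\rangle^2\lesssim\|x\|^2/(nH^2)$, as required.

**Two or more traits.** Index the coordinates by pairs $(y,i)$ with $y\in\{0,\dots,n-1\}^{D-1}$ and $0\le i\le Dn+h$. Thus $N=\Theta(n^D)$ and $g_D(R)=\Theta(n^{D-1})$.

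Draw $\tau=(\theta,t)$ uniformly from $[0,1)^{D-1}\times[0,n)$, and let $w_y=\langle\theta,y\rangle+t$. Define
$$\zeta=\frac{\sigma}{2^hn^{D-1}}\sum_y\sum_{c=0}^h(-1)^c\binom hc\,e_{(y,\lfloor w_y\rfloor+c)},\qquad f_{(y,i)}(\tau)=\prod_{c'=0}^{h-1}(w_y+c'-i).$$
Almost surely no $w_y$ is an integer. For $i=\lfloor w_y\rfloor+c$, exactly $c$ factors of $f_{(y,i)}$ are then negative and the others are positive. So the signs are correct.

Clearly $\|\zeta\|_1=1$ and $\|\zeta\|^2\le n^{1-D}$. Averaging over $t$ gives $\mathbb E|\zeta_{(y,i)}|\le n^{-D}$.

To bound the covariance, fix $x\in\mathbb R^N$. Let $F_y(w)=x_{(y,\lfloor w\rfloor)}$, extended by zero, so that $\sum_y\int F_y^2=\|x\|^2$. Extend the integral over $t$ to all of $\mathbb R$ and apply Plancherel's theorem:
$$\mathbb E\langle\zeta,x\rangle^2\le n^{1-2D}\int_{\mathbb R}|2\sin\pi\xi|^{2h}\;\mathbb E_\theta\Big|\sum_y\widehat F_y(\xi)e^{2\pi\mathrm i\xi\langle\theta,y\rangle}\Big|^2d\xi .$$
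The vector $\xi\theta$ is uniform in a cube that is covered by $\lceil|\xi|\rceil^{D-1}$ unit cubes. Parseval's identity on each unit cube bounds the inner expectation by
$$\big(\lceil|\xi|\rceil/|\xi|\big)^{D-1}\sum_y|\widehat F_y(\xi)|^2 .$$
Since $2h\ge D-1$, the product $|2\sin\pi\xi|^{2h}(\lceil|\xi|\rceil/|\xi|)^{D-1}$ is bounded. Thus $\mathbb E\langle\zeta,x\rangle^2\lesssim n^{1-2D}\|x\|^2\lesssim\|x\|^2/(Ng_D(R))$. □

### A.2 Proof of Lemma 4.2

We first set up the operator method of [Hei26]. Consider finitely many independent, finitely valued random objects, called *sites*. We regard random matrices as multiplication operators on vector-valued functions of the sites, equipped with the $L^2$ norm.

Let $P_e$ average over site $e$, and let $Q_e=I-P_e$. The function space is the orthogonal sum of *sectors*, one for each set $S$ of sites. Sector $S$ is the range of $\prod_{e\in S}Q_e\prod_{e\notin S}P_e$, and its *level* is $|S|$. Multiplication by a function of one site raises the level by at most one.

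For a random matrix $Y$ with $k$ columns and an integer $p\ge1$,
$$\mathbb E\|Y\|^{2p}\le\mathbb E\operatorname{tr}(Y^TY)^p=\sum_{i=1}^k\big\|\underbrace{\cdots YY^TY}_{p\text{ factors}}e_i\big\|^2 .\tag{A.1}$$
The constant functions $e_i$ have level zero. In both of our applications of (A.1), the level never exceeds $\nu:=2\ell$. We therefore *compress every operator to levels at most $\nu$*.

For an $\mathbb R^k$-valued function $\psi$, write $\psi_j=\langle u_j,\psi\rangle$. Then $\sum_j\|\psi_j\|^2=\|\psi\|^2$.

The next lemma is a weighted form of Heidary's shared-factor estimate.

**Lemma A.1.** *Let $X_{\alpha\beta}$ be centered random variables with variances $v_{\alpha\beta}\le v_*$. Assume that each depends on one site, whose averaging operator we call $P_{\alpha\beta}$. Assume also that distinct variables at the same site are uncorrelated and have the same index $\alpha$. Let $w_\alpha$ be the rows of a fixed matrix of norm at most $\omega$. Then, for scalar functions $\phi_\beta$ of level at most $\nu$,*
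$$\Big\|\sum_{\alpha,\beta}w_\alpha X_{\alpha\beta}P_{\alpha\beta}\phi_\beta\Big\|^2\le\Big(\max_\beta\sum_\alpha v_{\alpha\beta}\|w_\alpha\|^2+2\nu v_*\omega^2\Big)\sum_\beta\|\phi_\beta\|^2 .$$

*Proof.* We prove this before compression, which can only decrease the left side. Let $c_{\alpha\beta}=P_{\alpha\beta}X_{\alpha\beta}$ as an operator. The left side is the sum of the terms
$$\langle w_\alpha,w_{\alpha'}\rangle\,\langle c_{\alpha\beta}^*\phi_\beta,\ c_{\alpha'\beta'}^*\phi_{\beta'}\rangle .$$
Among pairs at the same site, only identical pairs contribute. They give at most $\sum_{\alpha,\beta}v_{\alpha\beta}\|w_\alpha\|^2\|\phi_\beta\|^2$.

Operators at different sites commute, so every other term equals
$$\langle w_\alpha,w_{\alpha'}\rangle\,\langle c_{\alpha'\beta'}\phi_\beta,\ c_{\alpha\beta}\phi_{\beta'}\rangle .\tag{A.2}$$
Put $y_{\beta'\beta}=\sum_\alpha w_\alpha c_{\alpha\beta'}\phi_\beta$ and $\Delta=\sum_{\alpha,\beta,\beta'}\|c_{\alpha\beta'}\phi_\beta\|^2$. The sum of (A.2) over *all* pairs is
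$$\sum_{\beta,\beta'}\langle y_{\beta'\beta},y_{\beta\beta'}\rangle\le\sum_{\beta,\beta'}\|y_{\beta'\beta}\|^2\le\omega^2\Delta .$$
The same-site terms that must be removed from this sum have $\alpha=\alpha'$. By Cauchy-Schwarz, their total absolute value is also at most $\omega^2\Delta$.

Finally, Bessel's inequality at each site gives
$$\sum_{\alpha,\beta'}\|c_{\alpha\beta'}\phi_\beta\|^2\le v_*\sum_e\|Q_e\phi_\beta\|^2\le\nu v_*\|\phi_\beta\|^2 .$$
Summing over $\beta$ bounds $\Delta$ and proves the claim. □

*Proof of Lemma 4.2.* Rotate $\zeta$ so that its coordinates are uncorrelated. Take the vectors $\zeta^j$ as sites, and let $Y=\sum_j\zeta^ju_j^T$. Then
$$Y\psi=\sum_jQ_j(\zeta^j\psi_j)+\sum_jP_j(\zeta^j\psi_j).$$
In the first sum, sector $S$ receives only the terms with $j\in S$. By Cauchy-Schwarz, its compression has squared norm at most $\nu\mu^2\|\psi\|^2$.

The adjoint of the second operator is $\phi\mapsto\sum_{j,i}u_j\zeta_i^jP_j\phi_i$. By Lemma A.1, its squared norm is at most $(k+2\nu)\lambda$. Now apply (A.1) with $p=\nu$, using $k^{1/(2\nu)}=O(1)$. □

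### A.3 Proof of Lemma 4.3

The columns of $A$ have unit norm, so
$$Z:=U^TA^TAU-I=\sum_{i\ne j}\langle A_i,A_j\rangle u_iu_j^T .$$
We show that $[Z]_{2\ell}\le\varepsilon/e$. Markov's inequality then gives $\Pr[\|Z\|>\varepsilon]\le e^{-2\ell}\le\delta$.

**In the first step**, we pass to independent entries. Primes denote independent copies.

For a uniformly random $I\subseteq[d]$, we have $Z=4\,\mathbb E_I\sum_{i\in I,j\notin I}\langle A_i,A_j\rangle u_iu_j^T$. For fixed $I$, replacing $A_i$ by $A_i'$ for $i\in I$ does not change the law of the sum. Since the columns are centered, the new sum is a conditional expectation of $(A'U)^TAU$. Jensen's inequality gives
$$[Z]_{2\ell}\le4\,[(A'U)^TAU]_{2\ell}.$$

Now condition on all templates. The matrix $A$ consists of independent pieces, one for each block and column. Let $\widetilde A$ be obtained by multiplying the pieces by independent uniform signs. By symmetrization, $\mathbb E\Phi(A-M)\le\mathbb E\Phi(2\widetilde A)$ for every convex $\Phi$.

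Let $W$ have independent symmetric entries in $\{0,\pm s^{-1/2}\}$, with $\Pr[W_{aj}\ne0]=|z_a^j|/2$. A piece of $W$ equals each of $\pm e_a/\sqrt s$ with probability at least $|z_a^j|/8$. For $\widetilde A$, this probability is $|z_a^j|/2$.

So the law of a piece of $W$ is a mixture of the law of the corresponding piece of $\widetilde A$, with weight $1/4$, and another symmetric law. We can therefore couple the matrices so that $\widetilde A=4\,\mathbb E[W\mid\widetilde A]$. This gives $\mathbb E\Phi(A-M)\le\mathbb E\Phi(8W)$. Applying it to both copies, we obtain
$$[Z]_{2\ell}\le256\,[Y]_{2\ell},\qquad Y=(G'+W'U)^T(G+WU),\qquad G=MU/8 .$$

**In the second step**, we bound $Y$ as an operator, with the templates still fixed. The sites are the entries of $W$ and $W'$. The variances $v_{aj}=|z_a^j|/(2s)$ satisfy $\sum_av_{aj}=1/2$. Let $v_*$ be the largest variance in either copy, and put
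$$\kappa=\max\{\|G\|,\|G'\|\},\qquad \rho^2=\max_a\sum_j(v_{aj}+v'_{aj})\|u_j\|^2+3\nu v_*+\frac Nm .$$
Write $WU=T_++T_-+T_0$, where
$$(T_+\psi)_a=\sum_jW_{aj}P_{aj}\psi_j,\qquad (T_-\psi)_a=\sum_jP_{aj}W_{aj}\psi_j,\qquad (T_0\psi)_a=\sum_jQ_{aj}W_{aj}Q_{aj}\psi_j .$$
The following four estimates also hold with the two copies exchanged.

(i) Lemma A.1, applied to $T_-^*$ with $\alpha=j$ and $w_j=u_j$, gives $\|T_-\|\le\rho$.

(ii) The operator $T_0$ preserves sectors. Suppose $\psi$ lies in sector $S$, and $S$ contains $n_a$ entries from row $a$ of $W$. By Cauchy-Schwarz, $\|(T_0\psi)_a\|^2\le(n_a/s)\sum_j\|\psi_j\|^2$. So $T_0$ has norm at most $\sqrt{|S|/s}$ on this sector.

(iii) For a fixed matrix $V$ with rows $V_a$, Lemma A.1 with $\alpha=a$ gives
$$\|V^TT_+\|^2\le\max_j\sum_av_{aj}\|V_a\|^2+2\nu v_*\|V\|^2 .$$
Taking $V=I$ gives $\|T_+\|\le1+\rho$. If $V$ projects onto at most $\nu$ coordinates, then $\|V^TT_+\|\le\rho$. Each row of $G'$ is repeated $m/N$ times, so its squared norm is at most $\kappa^2N/m$. Hence $\|G'^TT_+\|\le\kappa\rho$.

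(iv) Let $\Pi$ be the projection that, in sector $S$, keeps only those rows in which $S$ contains an entry of $W$. Then $T_+=\Pi T_+$ and $T_0=\Pi T_0$. The operator $T'_+$ does not change which entries of $W$ belong to $S$. Once these entries are fixed, $\Pi$ is a projection onto at most $\nu$ coordinates. Thus $\|\Pi T_+'\|\le\rho$ by (iii), and
$$\|T_+'^*T_+\|\le\rho(1+\rho),\qquad \|T_+'^*T_0\|\le\rho\sqrt{\nu/s}.$$

Now write $Y=Y_0+Y_1$, where $Y_0=(G'+T_0')^*(G+T_0)$. The operator $Y_0$ preserves levels and has norm at most $2\kappa^2+2n/s$ on levels up to $n$. The estimates above cover all twelve terms of $Y_1$ and give
$$\|Y_1\|\lesssim\rho\big(1+\rho+\kappa+\sqrt{\nu/s}\big).$$

**In the third step**, we expand (A.1) with $p=\ell$ into words in $Y_0$, $Y_1$ and their adjoints. A word with $i$ letters of type $Y_1$ stays at levels at most $2i$. Applied to a constant unit vector, it has norm at most $\|Y_1\|^i(2\kappa^2+4i/s)^{\ell-i}$.

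For any $\Gamma>1$, the inequality $x\le e^x$ gives $i\le\Gamma^{i/\ell}\ell/\log\Gamma$. Summing over all words by the binomial theorem, we get
$$\mathbb E\big[\|Y\|^{2\ell}\mid\text{templates}\big]\le k\Big(\Gamma\|Y_1\|+2\kappa^2+\frac{4\ell}{s\log\Gamma}\Big)^{2\ell}.\tag{A.3}$$

**In the last step**, we average over the templates. By (T2), $[\kappa]_{4\ell}^2\lesssim K/(qg)$.

By (T1), the sum $X_a=\sum_jv_{aj}\|u_j\|^2$ has mean $O(k/m)$. Its terms are independent and lie in $[0,b]$ for some $b=\Theta(K/(Lm))$. Therefore $\mathbb Ee^{X_a/b}\le e^{2\mathbb EX_a/b}=e^{O(L)}$. There are only $N\le e^{O(L)}$ distinct sums, so $[\max_aX_a]_{2\ell}\lesssim bL$. Together with (T1), this gives $[\rho]_{4\ell}^2\lesssim K/m$.

Condition (4.1) implies
$$\sqrt{\frac Km}\le\frac\varepsilon C\sqrt{\frac{\log B}B},\qquad \frac K{qg}\le\frac\varepsilon C,\qquad \frac Ls\le\frac{\varepsilon\log B}C .$$
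Take $\Gamma=B^{1/4}$ in (A.3). By the triangle inequality and Cauchy-Schwarz,
$$[Z]_{2\ell}\lesssim B^{1/4}\sqrt{\frac Km}\Big(1+\sqrt{\frac Ls}\Big)+\frac K{qg}+\frac L{s\log B}\lesssim\frac\varepsilon C .$$
A sufficiently large $C$ completes the proof. □
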